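# A Short Proof of Logarithmic Regret in Online Multi-step-ahead Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits online least squares for $H$-step-ahead prediction of an unknown, marginally stable linear stochastic system. Qian and Zheng bounded its regret against the Kalman predictor by $\mathcal O(H^{4\kappa+1}\beta^3\log^7N)$ almost surely, where $\kappa$ is a Jordan block size and $\beta$ sets the memory of the predictor. We give a short, self-contained proof for the same algorithm. One exponential inequality, saying that no causal predictor beats the Kalman predictor by much, controls both the estimation error and the regret. One application of the Cayley–Hamilton theorem, to the $H$-th power of the system matrix, controls the delay. The proof needs no diagonalizability assumption and saves a factor of $H$. A brief refinement lowers the bound to $\mathcal O(H^{2\kappa+1}\beta^2\log^5N)$.

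**Index Terms:** Kalman filter, online least squares, multi-step prediction, regret.

## I. Introduction

Forecasting the output of a dynamical system is a basic task in estimation and control. For a known linear Gaussian model, the Kalman filter solves it [1]. When the model is unknown, one can regress future outputs on a window of recent data and measure the excess loss, or *regret*, over the Kalman filter.

For one-step prediction, Tsiamis and Pappas [2] and Ghai et al. [3] showed that this regret is polylogarithmic, even when the state grows polynomially. Recent work treats state estimation [4] and nonstochastic disturbances [5] with other algorithms.

Predicting $H$ steps ahead adds two difficulties: successive errors are correlated, and each label arrives $H$ steps late. Qian and Zheng [6, Theorem 2] obtained an almost-sure bound with explicit dependence on $H$. Their proof estimates a cross term, a regression term, a bias term and a regularization term separately, using self-normalized martingale theorems. For the delay, it iterates an autoregressive recursion $H$ times and tracks the coefficients through powers of a companion matrix. We know of no other proof of their theorem.

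This note simplifies both parts. First, we work with losses and never expand the least-squares estimate, so the four terms are handled by one elementary inequality (Lemma 2). Second, the characteristic polynomial of $A^H$ relates the current regressor directly to regressors whose labels have arrived. Its coefficients are bounded independently of $H$, and no recursion has to be iterated (Lemma 4).

The ingredients have precedents. Bounding the prediction gap by an estimation error times a leverage follows [2], [6]. Lemma 2 is a delayed form of the central condition, or no-hypercompression inequality [7], and uses Hoeffding's convexity device for dependent sums [8, Sec. 5]. Integrating it is the method of mixtures, as in [9]. Abélès et al. [10] use loss-based confidence sets, residue classes and a delayed potential lemma for bandits with bounded features. Annihilating polynomials appear in [2, Lemma 2] and [3, App. C.1], and raising the roots to the $H$-th power is classical for subsampled time series [11], [12]. The determinant potential is that of Lai and Wei [13]. Our contribution is the short route through these ideas.

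*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\rho(\cdot)$ the spectral radius, and $\preceq$ the semidefinite order. The constant $M$ may change from line to line. It depends only on the system and the ridge parameter $\lambda$, and never on $H$, $\beta$ or time.

## II. Preliminaries and problem statement

### A. The system and its Kalman filter

The data are generated by
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad t\ge0, \tag{1}
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^{n_u}$ and $y_t\in\mathbb R^m$. The vectors $x_0$, $w_t\sim\mathcal N(0,Q)$, $v_t\sim\mathcal N(0,R)$ and $u_t\sim\mathcal N(0,I)$ are all independent, and $Q,R\succ0$.

**Assumption 1.** $\rho(A)\le1$, and $(A,C)$ is detectable.

Let $P$ be the stabilizing solution of the filtering Riccati equation. Put $L=APC^{\mathsf T}(CPC^{\mathsf T}+R)^{-1}$ and $A_L=A-LC$. As in [2], [6], the filter is in steady state, that is, $x_0\sim\mathcal N(0,P)$ and $\hat x_0=0$. It reads
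$$
y_t=C\hat x_t+e_t,\qquad 
\hat x_{t+1}=A\hat x_t+Bu_t+Le_t=A_L\hat x_t+Bu_t+Ly_t. \tag{2}
$$
We use two textbook facts [1]: $\rho(A_L)<1$, and the innovations $e_t$ are i.i.d. $\mathcal N(0,CPC^{\mathsf T}+R)$ and independent of the inputs.

Let $\kappa$ be the size of the largest Jordan block of $A$ with eigenvalue of modulus one, and set $\kappa=1$ if there is none. Then
$$
\|A^i\|\le M(1+i)^{\kappa-1},\qquad i\ge0. \tag{3}
$$

### B. Problem statement

Fix $H\ge1$. At time $t$ the learner knows the past outputs and the planned inputs:
$$
\mathcal F_t=\sigma(y_0,\dots,y_t,u_0,\dots,u_{t+H-1})=\sigma(e_0,\dots,e_t,u_0,\dots,u_{t+H-1}).
$$
A *predictor* is a sequence $f=(f_t)$ of $\mathcal F_t$-measurable guesses for $y_{t+H}$. The benchmark is the Kalman predictor $\bar y_{t+H}=\mathbb E[y_{t+H}\mid\mathcal F_t]$. The regret of $f$ on a finite set of times $\mathcal I$ is
$$
\mathcal R_{\mathcal I}(f)=\sum_{t\in\mathcal I}\Big(\|y_{t+H}-f_t\|^2-\|y_{t+H}-\bar y_{t+H}\|^2\Big).
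$$
We write $\mathcal R_N$ for the regret of the algorithm below on $\{1,\dots,N\}$.

## III. Main results

### A. The regression model

For a memory length $p$ and $t\ge p$, let $Z_t\in\mathbb R^d$ stack $y_{t-p+1},\dots,y_t$ and $u_{t-p+1},\dots,u_{t+H-1}$. Thus $d=pm+(p+H-1)n_u$. The following model is that of [6, Theorem 1]; we derive it in Section IV-A.

**Lemma 1.** The error $r_{t+H}=y_{t+H}-\bar y_{t+H}$ is centered Gaussian, independent of $\mathcal F_t$, and $\mathcal F_{t+H}$-measurable. Its second moment $\sigma^2=\mathbb E\|r_{t+H}\|^2$ does not depend on $t$, and $0<\sigma^2\le MH^{2\kappa-1}$. Moreover,
$$
\bar y_{t+H}=GZ_t+b_t,\qquad b_t=CA^{H-1}A_L^p\,\hat x_{t-p+1}, \tag{4}
$$
for a deterministic matrix $G$ with $\|G\|_F^2\le MH^{2\kappa-1}$, uniformly in $p$.

### B. The algorithm and its regret guarantee

The algorithm is HOP [6, Algorithm 1], with parameters $\beta,\lambda>0$ and $T_{\rm init}\ge1$.

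**Epochs.** Time is split into epochs $T<k\le2T$, for $T=T_{\rm init},2T_{\rm init},4T_{\rm init},\dots$. Epoch $T$ uses the memory $p=\lceil\beta\log(T+1)\rceil$. We suppress the dependence on $p$ in the notation.

**Least squares.** Define
$$
\hat G_j=\arg\min_{\Theta}\ \lambda\|\Theta\|_F^2+\sum_{t=p}^{j}\|y_{t+H}-\Theta Z_t\|^2,
\qquad V_j=\lambda I+\sum_{t=p}^{j}Z_tZ_t^{\mathsf T}. \tag{5}
$$
At time $k$ the labels are known for $t\le k-H$, and the prediction is $\tilde y_{k+H}=\hat G_{k-H}Z_k$. As in [6], the analysis concerns the exact minimizer (5). In the finitely many initial rounds where no prediction is prescribed, any finite value may be used.

**Theorem 1.** Suppose Assumption 1 holds, and let
$$
\beta>\frac{\kappa}{\log(1/\rho(A_L))}, \tag{6}
$$
where the right side is $0$ if $\rho(A_L)=0$. Then, with probability one, for all sufficiently large $N$,
$$
\mathcal R_N\le MH^{4\kappa}\beta^3\log^7N.
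$$

Theorem 1 contains [6, Theorem 2]. That result has the factor $H^{4\kappa+1}$ and also assumes that $A_L$ is diagonalizable. Its choice of $\beta$, made explicit in its proof, is $\beta\log(1/\rho(A_L))>\kappa+\log H$, which implies (6).

In [6], $\kappa$ is described through the eigenvalue $1$ only. It is used there through (3), which requires counting the whole unit circle, as in [2] and above. The following refinement shows that the distinction does not affect the conclusion.

**Theorem 2.** Suppose Assumption 1 holds and $\beta\log(1/\rho(A_L))>1/2$. Then, with probability one, $\mathcal R_N\le MH^{2\kappa+1}\beta^2\log^5N$ for all sufficiently large $N$.

Here the condition on $\beta$ does not involve $\kappa$, and the bound is $o(\log^7N)$. The bound of [6] therefore holds under either reading of $\kappa$. Theorem 2 is proved in the Appendix and is not used for Theorem 1.

## IV. Technical proofs

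### A. Proof of Lemma 1

Running (2) forward from time $s$ gives
$$
y_{s+j}=CA^j\hat x_s+\eta_{s,j},\qquad 
\eta_{s,j}=e_{s+j}+\sum_{i=1}^{j}CA^{i-1}(Bu_{s+j-i}+Le_{s+j-i}). \tag{7}
$$
The summands are independent and centered, as are those of $\hat x_j=\sum_{i=1}^jA^{i-1}(Bu_{j-i}+Le_{j-i})$. Since $y_j=\eta_{0,j}$, (3) yields
$$
\mathbb E\|\eta_{s,j}\|^2+\mathbb E\|y_j\|^2+\mathbb E\|\hat x_j\|^2\le M(1+j)^{2\kappa-1}. \tag{8}
$$
Take $s=t+1$ and $j=H-1$ in (7), and condition on $\mathcal F_t$:
$$
\bar y_{t+H}=CA^{H-1}\hat x_{t+1}+\sum_{i=1}^{H-1}CA^{i-1}Bu_{t+H-i},\qquad 
r_{t+H}=e_{t+H}+\sum_{i=1}^{H-1}CA^{i-1}Le_{t+H-i}.
$$
The claims about $r_{t+H}$ follow. Substituting $\hat x_{t+1}=A_L^p\hat x_{t-p+1}+\sum_{i=0}^{p-1}A_L^i(Bu_{t-i}+Ly_{t-i})$ gives (4). The blocks of $G$ are $CA^{H-1}A_L^i[B\ \ L]$ for $0\le i<p$ and $CA^{i-1}B$ for $1\le i<H$. Their squared norms sum to at most $MH^{2\kappa-1}$, by (3) and $\sum_i\|A_L^i\|^2<\infty$. ∎

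### B. Proof of Theorem 1

We work in one epoch, with $T$ so large that $T\ge p+nH$, $\beta\log T\ge1$ and $d\le M\beta\log T$. A statement holds *eventually* if, with probability one, it holds in all but finitely many epochs.

*1) Crude bounds.* Suppose each epoch comes with at most $2T$ random variables $X_i$. Then
$$
\mathbb E\,e^{X_i}\le2\ \text{ for all } i\quad\Longrightarrow\quad \max_iX_i\le2\log T\ \text{ eventually}. \tag{9}
$$
Indeed, Markov's inequality bounds the failure probability by $4/T$. This is summable over the doubling epochs, so the Borel–Cantelli lemma applies.

Let $\xi$ be a centered Gaussian vector with covariance eigenvalues $\mu_j$ and $\mathbb E\|\xi\|^2=\sum_j\mu_j\le\gamma$. Then $\mathbb E\,e^{\|\xi\|^2/(4\gamma)}=\prod_j(1-\mu_j/(2\gamma))^{-1/2}\le\sqrt2$. For at most $2T$ such vectors per epoch, (9) gives
$$
\max_i\|\xi_i\|^2\le8\gamma\log T\quad\text{eventually}. \tag{10}
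$$

By (6) and the spectral radius formula, $\|A_L^p\|\le T^{-\kappa-\varepsilon}$ for some $\varepsilon>0$ and all large $T$. For $p\le t\le2T$, (8) then gives
$$
\mathbb E\|Z_t\|^2\le MdT^{2\kappa-1},\qquad \mathbb E\|b_t\|^2\le MH^{2\kappa-2}T^{-1-2\varepsilon}.
$$
Apply (10) to both families. Eventually $\|V_{2T}\|\le\lambda T^{2\kappa+1}$, and
$$
\Lambda:=\log\det(V_{2T}/\lambda)\le M\beta\log^2T,\qquad \sum_{t=p}^{2T}\|b_t\|^2\le1. \tag{11}
$$

*2) One inequality for all predictors.* Put $\tau=2H\sigma^2\le MH^{2\kappa}$.

**Lemma 2.** For every predictor $f$ and every finite deterministic $\mathcal I$, we have $\mathbb E\,e^{-\mathcal R_{\mathcal I}(f)/\tau}\le1$.

*Proof.* With $a_t=f_t-\bar y_{t+H}$, the $t$-th term of the regret is $\|a_t\|^2-2a_t^{\mathsf T}r_{t+H}$. Write it as $-2\sigma^2X_t$. The Gaussian vector $r_{t+H}$ is independent of $\mathcal F_t$ and has covariance at most $\sigma^2I$, so $\mathbb E[e^{X_t}\mid\mathcal F_t]\le1$.

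Let $U_\ell$ be the sum of $X_t$ over $t\in\mathcal I$ with $t\equiv\ell\pmod H$. Since $X_t$ is $\mathcal F_{t+H}$-measurable, successive conditioning gives $\mathbb E\,e^{U_\ell}\le1$. By convexity,
$$
\mathbb E\,e^{-\mathcal R_{\mathcal I}(f)/\tau}=\mathbb E\exp\Big(\frac1H\sum_{\ell=1}^HU_\ell\Big)\le\frac1H\sum_{\ell=1}^H\mathbb E\,e^{U_\ell}\le1.\qquad∎
$$

Lemma 2 bounds regret from below, and a reflection turns this into an upper bound. The mirror image $f'_t=2\bar y_{t+H}-f_t$ is also a predictor, and $\mathcal R_{\mathcal I}(f)+\mathcal R_{\mathcal I}(f')=2\sum_{t\in\mathcal I}\|a_t\|^2$. Apply Lemma 2 and (9) to $f'$. For any given family of at most $2T$ pairs $(f,\mathcal I)$ per epoch, eventually
$$
\mathcal R_{\mathcal I}(f)\le2\sum_{t\in\mathcal I}\|f_t-\bar y_{t+H}\|^2+2\tau\log T. \tag{12}
$$

*3) The two factors of the regret.* Let $h_k=Z_k^{\mathsf T}V_{k-H}^{-1}Z_k$. The next two subsections prove the following bounds.

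**Lemma 3.** Eventually, $\|(\hat G_j-G)V_j^{1/2}\|_F^2\le MH^{2\kappa}\beta\log^2T$ for all $p\le j\le2T$.

**Lemma 4.** Eventually, $\sum_{k=T+1}^{2T}h_k\le MH^{2\kappa}\beta^2\log^4T$.

**Proof of Theorem 1.** By (4), $\tilde y_{k+H}-\bar y_{k+H}=(\hat G_{k-H}-G)Z_k-b_k$. Hence
$$
\|\tilde y_{k+H}-\bar y_{k+H}\|^2\le2\,\|(\hat G_{k-H}-G)V_{k-H}^{1/2}\|_F^2\,h_k+2\|b_k\|^2.
$$
By Lemmas 3 and 4 and (11), the sum over the epoch is eventually at most $MH^{4\kappa}\beta^3\log^6T$. By (12), a bound of the same form holds for the regret on every interval $(T,k]$ with $k\le2T$.

At most $1+\log_2N$ epochs meet $\{1,\dots,N\}$. The warm-up and the finitely many exceptional epochs add an almost surely finite amount, which is absorbed for large $N$. ∎

### C. Proof of Lemma 3

Let $J(\Theta)=\lambda\|\Theta\|_F^2+\mathcal R_{[p,j]}(\Theta Z)$, where $\Theta Z$ is the predictor $t\mapsto\Theta Z_t$. This differs from the quadratic objective in (5) by a term free of $\Theta$, so
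$$
J(\Theta)=J(\hat G_j)+\|(\Theta-\hat G_j)V_j^{1/2}\|_F^2. \tag{13}
$$
We must therefore bound $J(G)-J(\hat G_j)$. By (12), (4) and (11), eventually
$$
J(G)\le\lambda\|G\|_F^2+2+2\tau\log T .
$$

For each fixed $\Theta$, Lemma 2 gives $\mathbb E\,e^{-J(\Theta)/\tau}\le e^{-\lambda\|\Theta\|_F^2/\tau}$. Integrate both sides over $\Theta\in\mathbb R^{m\times d}$, using Tonelli's theorem, (13), and $\int e^{-\|\Theta V^{1/2}\|_F^2/\tau}\,\mathrm d\Theta=(\pi\tau)^{md/2}(\det V)^{-m/2}$. The result is
$$
\mathbb E\exp\Big(-\frac{J(\hat G_j)}{\tau}-\frac m2\log\det(V_j/\lambda)\Big)\le1 .
$$
By (9), eventually $-J(\hat G_j)\le\tau(m\Lambda/2+2\log T)$ for all $p\le j\le 2T$. Add the two bounds and insert the estimates for $\|G\|_F$, $\tau$ and $\Lambda$. ∎

### D. Proof of Lemma 4

Write $\det(zI-A^H)=\sum_{i=0}^nc_iz^{n-i}$. Then $c_0=1$, and $\sum_i|c_i|\le2^n$ because all roots lie in the closed unit disk. Define
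$$
D_k=Z_k+c_1Z_{k-H}+\dots+c_nZ_{k-nH}.
$$
By (7) and the Cayley–Hamilton theorem for $A^H$, the state cancels from each output block of $D_k$:
$$
\sum_{i=0}^nc_i\,y_{s+(n-i)H}=\sum_{i=0}^nc_i\,\eta_{s,(n-i)H}. \tag{14}
$$
Each input block is a combination of inputs with the same coefficients. Hence $\mathbb E\|D_k\|^2\le MdH^{2\kappa-1}$ by (8).

For $1\le i\le n$ we have $Z_{k-iH}Z_{k-iH}^{\mathsf T}\preceq V_{k-H}$, that is, $\|V_{k-H}^{-1/2}Z_{k-iH}\|\le1$. The triangle inequality gives
$$
\sqrt{h_k}\le2^n+\|V_{k-H}^{-1/2}D_k\|\le2^n+\|D_k\|/\sqrt\lambda. \tag{15}
$$
By (10), eventually $1+h_k\le K:=MH^{2\kappa-1}\beta\log^2T$ throughout the epoch.

Finally, $V_k\succeq V_{k-H}+Z_kZ_k^{\mathsf T}$, and the right side has determinant $(1+h_k)\det V_{k-H}$. Therefore
$$
\frac{h_k}{K}\le\frac{h_k}{1+h_k}\le\log(1+h_k)\le\log\det(V_k/\lambda)-\log\det(V_{k-H}/\lambda).
$$
These log-determinants lie in $[0,\Lambda]$, and the sum telescopes in each residue class modulo $H$. Thus
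$$
\sum_{k=T+1}^{2T}h_k\le KH\Lambda, \tag{16}
$$
and (11) completes the proof. ∎

## V. Conclusion

The almost-sure regret bound of Qian and Zheng follows from an exponential inequality valid for every predictor and the Cayley–Hamilton theorem for $A^H$. The argument also shows that $A-LC$ need not be diagonalizable and that $\beta$ need not grow with $H$. We make no claim that the exponents of $H$ and $\log N$ are optimal.

## Appendix: Proof of Theorem 2

We make two changes to Section IV.

### A. A weaker condition on $\beta$

Condition (6) was used only for the bound on $\sum_t\|b_t\|^2$ in (11). We obtain that bound with a different splitting in (4).

Let $\Pi$ be the spectral projection of $A$ for its eigenvalues of modulus one, and let $O_n$ stack $C,CA,\dots,CA^{n-1}$. Detectability gives $\ker O_n\subseteq\ker\Pi$, so $\Pi=SO_n$ for some matrix $S$. Let $Y_s$ stack $y_s,\dots,y_{s+n-1}$. Then
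$$
\hat x_s-SY_s=(I-\Pi)\hat x_s-S(Y_s-O_n\hat x_s).
$$
The first term has second moment at most $M$, because $(I-\Pi)A^i$ decays geometrically. So does the second, by (7) and (8).

For $p\ge n$, the vector $Y_{t-p+1}$ is part of $Z_t$. We may therefore move $CA^{H-1}A_L^pSY_{t-p+1}$ from $b_t$ into $GZ_t$. The new $G$ still satisfies $\|G\|_F^2\le MH^{2\kappa-1}$. The new $b_t$ is centered Gaussian with $\mathbb E\|b_t\|^2\le MH^{2\kappa-2}\|A_L^p\|^2$.

The hypothesis of Theorem 2 gives $\|A_L^p\|^2\le T^{-1-\varepsilon}$ for some $\varepsilon>0$ and all large $T$. Hence (11) follows from (10) as before.

### B. A constant bound on $h_k$

We use Hotelling's theorem [14, Sec. 5.2]. If $\xi_0,\dots,\xi_\nu$ are i.i.d. nondegenerate centered Gaussian vectors in $\mathbb R^d$ and $\nu\ge d$, then $\xi_0^{\mathsf T}(\sum_{i=1}^\nu\xi_i\xi_i^{\mathsf T})^{-1}\xi_0$ is distributed as a ratio $\chi^2_d/\chi^2_{\nu-d+1}$ of independent chi-square variables.

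By (14), $D_t$ is a linear function, the same for all $t\ge p+nH$, of the pairs $(e_s,u_s)$ with $t-p-nH<s<t+H$. It is nondegenerate, because each of its blocks is a distinct $e_s$ or $u_s$ plus terms from earlier times. Put $q=p+(n+1)H$ and $\nu=\lfloor T/q\rfloor-1$. For $k$ in the epoch, the vectors $D_k,D_{k-q},\dots,D_{k-\nu q}$ are then i.i.d. By the Cauchy–Schwarz inequality,
$$
W:=\sum_{j=1}^\nu D_{k-jq}D_{k-jq}^{\mathsf T}\preceq2^n\sum_{i=0}^n|c_i|\sum_{j=1}^\nu Z_{k-jq-iH}Z_{k-jq-iH}^{\mathsf T}\preceq4^nV_{k-H}.
$$
For large $T$, Hotelling's theorem gives
$$
\mathbb E\big[(D_k^{\mathsf T}W^{-1}D_k)^2\big]=\frac{d(d+2)}{(\nu-d-1)(\nu-d-3)}=\mathcal O\big(T^{-2}\log^4T\big).
$$
Markov's inequality, a union bound over $k$ and the Borel–Cantelli lemma show that eventually $D_k^{\mathsf T}W^{-1}D_k\le1$ throughout the epoch. Then $\|V_{k-H}^{-1/2}D_k\|\le2^n$, so by the first inequality in (15), (16) holds with $K=1+4^{n+1}$.

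The bound of Lemma 4 thus becomes $MH\beta\log^2T$. Multiplying by the bound of Lemma 3 and summing over epochs, as in the proof of Theorem 1, gives $\mathcal R_N\le MH^{2\kappa+1}\beta^2\log^5N$. ∎
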